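# Fixed-delay Slepian–Wolf coding beyond the block exponent at sum-limited rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential random binning lets two separate encoders convey correlated iid streams with an error probability that decays exponentially in the decoding delay. The exponent found by Chang, Draper and Sahai never exceeds the sphere-packing exponent of block codes. We show that two encoders without feedback can pass this limit when the source statistics are known and common randomness is available. We consider rate pairs below the critical sum rate at which the sum-rate error event is strictly dominant. At every such pair, for every finite-alphabet source, a code designed for a given delay achieves a strictly larger exponent at that delay. The same code improves the earlier bound at all sufficiently large delays by a subexponential factor. For the doubly symmetric binary source with small crossover probability $p$, with both rates at least $1/3$ and their sum close to the joint entropy, the fixed-delay exponent is at least a constant times $h(p)^{-1/2}$ times the block exponent, where $h$ is the binary entropy. The gain is therefore unbounded.

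## I. Introduction

The reliability of a lossless code can be measured against block length or against end-to-end delay. For a single source the two measures behave differently. A streaming encoder can spend extra bits on an atypical stretch and catch up later, so its exponent with delay can be far larger than the block exponent [3]. Feedback has the same effect in channel coding [6].

In the distributed problem of Slepian and Wolf [1] this strategy appears to be unavailable. Let $x$ be a fair bit, and let $y$ be $x$ passed through a binary symmetric channel. The harmful event is an excess of disagreements between the streams, and that event is independent of what either encoder sees. Chang and Sahai [3, Corollary 1] proved that this ignorance is costly when $y$ is given to the decoder: even an encoder designed for a specific delay cannot beat the block sphere-packing exponent.

For two encoders, the best exponent with delay that we know of is that of Chang, Draper and Sahai [2]. It is at most the block exponent, and [2] leaves open whether more is possible. Later work treats sequential decoding with side information [7], moderate deviations for sources that arrive in blocks [8], and encoders that see the whole source in advance [9]. In block coding, an encoder can also gain by adapting its rate to the type of its own sequence [10], [11]. In the example above, that type says nothing about the disagreements.

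Our starting point is that the *pair* of encoders can react to an event that neither one detects. Each encoder uses its own old symbols to choose which of its new symbols to describe first. If both choose the same positions, their descriptions are correlated, and the redundancy serves as extra parity for the old symbols. How often they choose the same positions depends on the joint behavior of the old symbols. Extra protection can thus be steered to jointly atypical stretches without any communication between the encoders.

We use this in two ways, both at rates where the exponent of [2] is set by the sum rate and equals the block sphere-packing exponent. The first code works for general sources and gives a strict gain at a design delay. The second is for strongly correlated binary sources near the sum-rate boundary, and gives a gain by an unbounded factor. Both codes depend on the source distribution, and both keep the exponent of [2] as the delay tends to infinity.

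Sequential binning and the classification of errors by their starting time come from [2], and the moment bound is Gallager's [4]. Treating a coarse description of a competitor separately from its refinement is familiar from superposition coding [12], and our threshold decoder follows [13]. Source correlation is used to correlate the outputs of separate encoders in [14]. Releasing information only when a joint predicate of two inputs holds is the idea behind conditional disclosure of secrets [15].

### A. Outline

Section II fixes notation. Section III reviews the known exponents and states the results, and Section IV illustrates their hypotheses. Sections V and VI contain the two constructions. The appendix proves two technical lemmas.

## II. Notation

Logarithms are base 2. The source pairs $w_i=(x_i,y_i)$ are iid with law $P$ on a finite set $\mathcal W=\mathcal X\times\mathcal Y$. Bold letters denote groups of consecutive symbols, and $P(\mathbf w)$ is the product probability. We write $R=R_x+R_y$. For $\rho\ge0$ put
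$$s=\frac1{1+\rho},\qquad Z=\sum_wP(w)^s,\qquad Q_\rho(w)=\frac{P(w)^s}{Z},$$
$$E_{xy}(\rho)=\rho R-(1+\rho)\log Z,\qquad E_{x|y}(\rho)=\rho R_x-\log\sum_y\Big(\sum_xP(x,y)^s\Big)^{1+\rho}.$$
The function $E_{y|x}$ is defined symmetrically.

## III. Main Results

### A. Block source coding and error exponents

No sequence of block codes of sum rate $R$ has an exponent above
$$E_{sp}(R)=\sup_{\rho\ge0}E_{xy}(\rho),$$
even if the encoders cooperate [4], [5]. The function $E_{xy}$ is concave, with derivative $R-H(Q_\rho)$ [2, Appendix].

### B. Sequential distributed source coding

**Definition 1.** In a *sequential code* of rates $(R_x,R_y)$, encoder $x$ has emitted $\lfloor nR_x\rfloor$ bits by time $n$, and these depend only on $x^n$. Encoder $y$ behaves likewise. At time $n$ the decoder estimates $w^n$ from the bits emitted so far. All three share randomness that is independent of the source. We write $P_e(n,\Delta)$ for the probability that the estimate at time $n$ is wrong somewhere among the first $n-\Delta$ pairs.

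This is the model of [2]. The joint-error form of its main theorem is as follows.

**Theorem 1** ([2, Theorem 6]). *In the interior of the Slepian–Wolf region there is a sequential code such that, for every $E<E_{bin}$ and some $C<\infty$, we have $P_e(n,\Delta)\le C2^{-\Delta E}$ for all $n,\Delta$. Here*
$$E_{bin}=\min_{E_c\in\{E_{x|y},E_{y|x}\}}\ \inf_{\gamma\in[0,1]}\ \sup_{\rho\in[0,1]}\big[\gamma E_c(\rho)+(1-\gamma)E_{xy}(\rho)\big].$$

### C. Streaming Slepian–Wolf coding beyond the block exponent

**Definition 2.** A rate pair with $R>H(P)$ is *sum-limited* if there is $\rho\in(0,1)$ such that
$$H(Q_\rho)=R\qquad\text{and}\qquad\min\{E_{x|y}(\rho),E_{y|x}(\rho)\}>E_{xy}(\rho).$$

This $\rho$ maximizes $E_{xy}$. Taking $\gamma=0$ shows $E_{bin}\le E_{xy}(\rho)$, and using this $\rho$ for every $\gamma$ shows the reverse inequality. At a sum-limited pair, therefore,
$$E_{bin}=E_{sp}(R)=E_{xy}(\rho)>0.$$

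**Theorem 2.** *Let $(R_x,R_y)$ be sum-limited for $P$. There are $c>0$ and $C<\infty$, depending only on $P$ and the rates, with the following property. For every $\Delta_0\ge1$ there is a sequential code with maximum likelihood (ML) decoding such that, for all $n$,*
$$P_e(n,\Delta)\le C\,2^{-\Delta(E_{sp}(R)+c)}\qquad\text{if }\Delta_0\le\Delta\le2\Delta_0,\tag{1}$$
$$P_e(n,\Delta)\le C\,2^{-\Delta E_{sp}(R)-c\Delta/\log^4\Delta}\qquad\text{for every }\Delta\ge2.\tag{2}$$

*Remark:* Bound (2) strengthens Theorem 1 at these rates with one code for all delays. Bound (1) raises the exponent itself, in the fixed-delay sense of [3, Definition 3], where the encoders may depend on the target delay. We do not show that one code raises the exponent at all delays simultaneously.

*Remark:* At a sum-limited pair, the separate exponents for $x$ and $y$ in [2, Theorem 6] also equal $E_{sp}(R)$. The improvement thus applies to all three parts of that theorem.

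The constant $c$ produced by our proof is very small. The next result shows that the effect can be large. In the doubly symmetric binary source DSBS($p$), $x$ is a fair bit and $x\oplus y$ is an independent Bernoulli($p$) bit.

**Theorem 3.** *There is a universal constant $c_*>0$ such that for every $p\in(0,1/400]$ there is $\delta_0>0$ with the following property. Let the source be DSBS($p$), and let*
$$R_x,R_y\ge\tfrac13,\qquad 0<R-1-h(p)<\delta_0.$$
*Then there is $C<\infty$ such that, for every $\Delta_0\ge1$, some sequential code satisfies*
$$P_e(n,\Delta_0)\le C\,2^{-\Delta_0\,c_*E_{sp}(R)/\sqrt{h(p)}}\qquad\text{for all }n.\tag{3}$$
*The same code satisfies the conclusion of Theorem 1, with constants that may depend on $\Delta_0$.*

*Remark:* The rate pairs in Theorem 3 are sum-limited, so the exponent in (3) is $c_*h(p)^{-1/2}E_{bin}$. The factor tends to infinity as $p\to0$. Hence the side-information converse of [3, Corollary 1] does not extend to two encoders, even up to a universal constant factor.

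## IV. Examples

### A. Example 1: symmetric binary sources

Consider DSBS($p$) with $0<p<1/2$. The law $Q_\rho$ is a DSBS whose crossover probability increases from $p$ to $p_1=\sqrt p/(\sqrt p+\sqrt{1-p})$ as $\rho$ goes from 0 to 1. As computed in [2], $E_{x|y}(\rho)-E_{xy}(\rho)=\rho(1-R_y)$. A pair is therefore sum-limited exactly when
$$R_x<1,\qquad R_y<1,\qquad 1+h(p)<R<1+h(p_1).\tag{4}$$
For $p=0.1$, the first example of [2], we have $p_1=1/4$, and the sum rate may range from about $1.469$ to $1.811$ bits.

### B. Example 2: general sources near the sum-rate boundary

Suppose that $x$ and $y$ are dependent and that $P$ is not uniform on its support. Then $H(Q_\rho)$ is strictly increasing. Let the rates approach, from inside the region, a point with $R=H(P)$, $R_x>H(x|y)$ and $R_y>H(y|x)$. The solution $\rho$ of $H(Q_\rho)=R$ tends to 0, and $E_{xy}(\rho)/\rho\to0$. The ratios $E_{x|y}(\rho)/\rho$ and $E_{y|x}(\rho)/\rho$ have the positive limits $R_x-H(x|y)$ and $R_y-H(y|x)$. So Theorem 2 applies near every point of the sum-rate face other than its two corners.

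## V. Sequential binning with priority tags

This section proves Theorem 2. Fix $\rho$ as in Definition 2, and write $Q=Q_\rho$ and $E=E_{xy}(\rho)$.

### A. A moment identity

**Lemma 1.** *For $\mathbf w\sim P^N$ and any map $\tau$ on $\mathcal W^N$,*
$$\mathbb E\Big[\Big(\sum_{\tilde{\mathbf w}:\,\tau(\tilde{\mathbf w})=\tau(\mathbf w)}\frac{P(\tilde{\mathbf w})^s}{P(\mathbf w)^s}\Big)^{\rho}\Big]=2^{N(\rho R-E)}\sum_zQ^N(\tau=z)^{1+\rho}.$$
*For $\tau(\mathbf w)=\mathbf y$ this equals $2^{N(\rho R_x-E_{x|y}(\rho))}$.*

*Proof:* If $\tau(\mathbf w)=z$, the numerators sum to $Z^NQ^N(\tau=z)$. Also $P(\mathbf w)^{1-s\rho}=Z^NQ(\mathbf w)$ and $Z^{1+\rho}=2^{\rho R-E}$. Summing over $\mathbf w$ gives the identity. The last claim follows from the definition of $E_{x|y}$. ∎

### B. Tags

A *tag* is a short function of new symbols, selected by old symbols. Let $f$ and $g$ be maps on $\mathcal X^m\times\mathcal X^m$ and $\mathcal Y^m\times\mathcal Y^m$. For old symbols $\mathbf w'=(\mathbf x',\mathbf y')$, let $Q(u,v|\mathbf w')$ be the law of $(f(\mathbf x',\mathbf x),g(\mathbf y',\mathbf y))$ when $(\mathbf x,\mathbf y)\sim Q^m$.

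**Lemma 2.** *There are integers $m,b\ge1$, a number $\mu>0$, and maps $f,g$ into $\{0,1\}^{b+1}$ such that:*

- *(a) for every $\mathbf w'$, both $\sum_uQ(u|\mathbf w')^{1+\rho}$ and $\sum_vQ(v|\mathbf w')^{1+\rho}$ are at most $2^{-\rho b-\mu}$;*
- *(b) $\mathbb E_{\mathbf w'\sim P^m}\sum_{u,v}Q(u,v|\mathbf w')^{1+\rho}\le2^{-2\rho b-\mu}$;*
- *(c) $\mathbb E_{\mathbf w'\sim Q^m}H\big(Q(\cdot,\cdot|\mathbf w')\big)\le2b-\mu$.*

The proof is in Appendix A. Each encoder will spend $b$ bits per tag. Parts (a) and (b) say that these bits are fully used after a typical past. Part (c) says that some are left over after a past that looks like $Q$, which is the dominant cause of errors.

### C. The code

Cut time into *frames* of $N$ symbols, and let $\mathbf w_j$ denote frame $j$. Both rates are positive, because $\rho R_x\ge E_{x|y}(\rho)>0$ and likewise for $R_y$. We can therefore choose $N\ge\max\{m,2\}$ so that $NR_x,NR_y\ge b+1$ and
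$$N\big(\min\{E_{x|y}(\rho),E_{y|x}(\rho)\}-E\big)\ge\rho b+\mu.\tag{5}$$
The maps $f,g$ act on the first $m$ symbols of a frame. Frames $j\le0$ are dummies, drawn iid from $P^N$ using the common randomness.

We partition the frames into *layers*. Layer $i$ is a residue class modulo $d_i$ and has a *lag* $a_i$.

- Layer 0 consists of the odd frames. It has $d_0=2$ and $a_0=2\lceil\Delta_0/(8N)\rceil$.
- For $v\ge1$ and $2^{v-1}\le i<2^v$, layer $i$ is the class of $2^v(2i+1)$ modulo $d_i=4^v$. It has $a_i=2^{i+2}$.

The layers with a given $v$ partition the odd multiples of $2^v$, and $d_i\le4i^2$ for $i\ge1$. Since $2v\le2^{v-1}+2$, every $a_i$ is a multiple of $d_i$. For frame $j$ in layer $i$, put $j^-=j-a_i$. Then $j^-$ lies in the same residue class as $j$, so the map $j\mapsto j^-$ is injective.

Any $\ell$ consecutive frames meet at most $2\sqrt\ell+1$ layers. To see this, choose $v_0$ with $2^{v_0}\le\sqrt\ell<2^{v_0+1}$. Layer 0 and the layers with $v\le v_0$ number $2^{v_0}$ in all. The frames in other layers are multiples of $2^{v_0+1}$, and there are at most $\sqrt\ell+1$ of them.

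The tags of frame $j$ are $U_j=f(\mathbf x_{j^-},\mathbf x_j)$ and $V_j=g(\mathbf y_{j^-},\mathbf y_j)$. A *hash* is a random function whose values are independent uniform bit strings. Different hashes are independent. During frame $j+1$, encoder $x$ sends two hashes belonging to frame $j$:

- a *priority hash* of $b$ bits, whose argument is $\mathbf x_1,\dots,\mathbf x_{j^-}$ together with all tags $U_{j'}$, $1\le j'\le j$, in the layer of $j$;
- an *ordinary hash*, which fills the remaining bits and whose argument is $\mathbf x_1,\dots,\mathbf x_j$.

Encoder $y$ does the same. We assign the ordinary hashes the *nominal* lengths $NR_x-b$ and $NR_y-b$. Over any run of consecutive frames, each encoder's actual total falls short of the nominal total by less than one bit.

At time $n$ the decoder has the hashes of the first $t=\lfloor n/N\rfloor-1$ frames. It outputs a most probable sequence of $t$ frames consistent with them, and guesses the later symbols arbitrarily.

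### D. Error events

Fix $k\le t$ and put $\ell=t-k+1$. We bound the probability $p_t(\ell)$ that the estimate is first wrong in frame $k$. Write $\mathbf w$ for the true sequence, including the dummies. A *competitor* is a sequence $\tilde{\mathbf w}$ of positive probability that first differs from $\mathbf w$ in frame $k$.

A hash of one of the frames $k,\dots,t$ is *blind* to a competitor if its argument is the same for $\tilde{\mathbf w}$ and $\mathbf w$. The *pattern* of the competitor is its set of blind hashes. We consider only patterns that occur for some pair of sequences.

Among the ordinary hashes of one encoder, each argument determines the earlier ones, so the blind hashes form an initial segment. The same holds for the priority hashes of one encoder within one layer. The number of patterns is therefore at most
$$(\ell+1)^{4\sqrt\ell+4}.\tag{6}$$

Fix a pattern. Call a frame in $[k,t]$ *constrained* if it has a blind hash, and *free* otherwise. Let $\kappa$ be the number of constrained frames. For a set $\mathcal A$ of sequences, let $X_{\mathcal A}$ be the sum of $(P(\tilde{\mathbf w})/P(\mathbf w))^s$ over the competitors in $\mathcal A$ that have this pattern and match all received hashes. Write $X$ when $\mathcal A$ is unrestricted. An error with this pattern forces $X\ge1$, so its probability is at most $\mathbb EX^\rho$.

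Let $B_j$ be the nominal number of bits in the hashes of frame $j$ that are not blind. Every competitor with this pattern satisfies $\tau_j(\tilde{\mathbf w}_j)=\tau_j(\mathbf w_j)$, where $\tau_j$ is defined by the cases below. The cases are exhaustive, since the two ordinary hashes of a frame $j\ge k$ cannot both be blind.

1. One ordinary hash is blind, say that of encoder $y$. Then $\tau_j(\tilde{\mathbf w}_j)=\tilde{\mathbf y}_j$ and $B_j\ge NR_x-b$.
2. The only blind hash is one priority hash, say that of encoder $x$. Then $\tau_j(\tilde{\mathbf w}_j)=f(\mathbf x_{j^-},\tilde{\mathbf x}_j)$ and $B_j=NR-b$.
3. Exactly the two priority hashes are blind. Then $\tau_j$ is the pair of tags computed with the old frame $\mathbf w_{j^-}$, and $B_j=NR-2b$. The two sequences agree through frame $j^-$, so $j^-<k$.
4. The frame is free. Then $\tau_j$ is constant and $B_j=NR$.

Define
$$T=\prod_{j=k}^tT_j,\qquad T_j=2^{-\rho B_j}\Big(\sum_{\tilde{\mathbf w}_j:\,\tau_j(\tilde{\mathbf w}_j)=\tau_j(\mathbf w_j)}\frac{P(\tilde{\mathbf w}_j)^s}{P(\mathbf w_j)^s}\Big)^\rho.$$
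Let $\nu_{\mathbf w}$ be the law proportional to $P(\tilde{\mathbf w})^s$ on the sequences that equal $\mathbf w$ before frame $k$ and satisfy all the constraints $\tau_j$. Under $\nu_{\mathbf w}$ the frames are independent, and the free frames have law $Q^N$. Given $\mathbf w$, a competitor with this pattern matches with probability at most $4\cdot2^{-\sum_jB_j}$. Hence
$$\big(\mathbb E[X_{\mathcal A}\mid\mathbf w]\big)^\rho\le4\,T\,\nu_{\mathbf w}(\mathcal A)^\rho.\tag{7}$$

**Lemma 3.** $\mathbb ET\le2^{-\ell NE-\mu\kappa}$.

*Proof:* Apply Lemma 1 to $T_j$, conditionally on the frames before $j$. In case 4 the conditional mean is $2^{-NE}$. In cases 1 and 2 it is at most $2^{-NE-\mu}$, by (5) and Lemma 2(a) respectively. In case 3 it is $2^{-NE}\Phi(\mathbf w_{j^-})$, where
$$\Phi(\mathbf w')=2^{2\rho b}\sum_{u,v}Q(u,v|\mathbf w')^{1+\rho}.$$
Each of these bounds depends only on frames before $k$. We can therefore integrate out $\mathbf w_t,\mathbf w_{t-1},\dots,\mathbf w_k$ in that order. The remaining factors $\Phi$ involve distinct frames, because $j\mapsto j^-$ is injective. They are independent, and each has mean at most $2^{-\mu}$ by Lemma 2(b). ∎

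### E. A checkpoint inside the decoding window

Lemma 3 gives a gain for patterns with many constrained frames. For the other patterns, we show that most competitors are eliminated by hashes that depend on only part of the sequence.

**Lemma 4.** *There is $c_1>0$, depending only on $P$ and the rates, such that for every pattern and every layer $i$ with $2a_i\le\ell$,*
$$\mathbb EX^\rho\le20\cdot2^{-\ell NE-c_1q^2/\ell},\qquad\text{where }q=a_i/d_i.$$

*Proof:* Put $a=a_i$. Exactly $q$ frames of layer $i$ lie in $(t-a,t]$. The *checkpoint* of a sequence consists of its frames $k,\dots,t-a$ and its tag pairs in those $q$ frames.

Given the frames before $k$, the checkpoint determines the arguments of all hashes of frames up to $t-a$. It also determines the arguments of the priority hashes in the $q$ later frames. Among these hashes, the ones that are not blind contain at least
$$B'=(\ell-a)NR+2bq-\kappa NR-2\tag{8}$$
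bits.

Let $\mathcal F$ be the set of free frames in $[k,t-a]$. Let $\mathcal F'$ consist of those of the $q$ frames $j$ for which both $j$ and $j-a$ are free. Here $j-a\in[k,t-a]$, because $2a\le\ell$. At most $\kappa$ of the $q$ frames are excluded from $\mathcal F'$. Define a function of the checkpoint by
$$\Lambda=-\sum_{j\in\mathcal F}\log Q(\tilde{\mathbf w}_j)-\sum_{j\in\mathcal F'}\log Q(\tilde U_j,\tilde V_j\mid\tilde{\mathbf w}_{j-a}),$$
and let
$$\mathcal G=\{\Lambda\le\Theta\},\qquad\Theta=(\ell-a)NR+2bq-\mu q/2.$$

*Sequences outside $\mathcal G$ have little weight.* Since $H(Q)=R$, Lemma 2(c) shows that the mean of $\Lambda$ under $\nu_{\mathbf w}$ is at most $\Theta-\mu q/2$. Group the term of each $j\in\mathcal F'$ with the term of $j-a$. This writes $\Lambda$ as a sum of at most $\ell$ independent variables, each bounded by a constant that depends only on $Q,N,f,g$. Hoeffding's inequality gives, for a constant $c_0>0$,
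$$\nu_{\mathbf w}(\mathcal G^c)\le2^{-c_0q^2/\ell}.\tag{9}$$

*Sequences in $\mathcal G$ have few checkpoints.* Sum $2^{-\Lambda}$ over all checkpoints, first over the tags and then over the frames. The components that appear in $\Lambda$ contribute a factor of at most 1. At most $\kappa$ frames and $\kappa$ tag pairs do not appear. The sum is therefore at most $(|\mathcal W|^N4^{b+1})^\kappa$, and the number of checkpoints with $\Lambda\le\Theta$ is at most $2^\Theta$ times this quantity.

A checkpoint belonging to a competitor with our pattern matches the hashes counted in (8) with probability at most $2^{-B'}$. With $A=N\log|\mathcal W|+2b+2+NR$, the union bound gives
$$\Pr[X_{\mathcal G}>0\mid\mathbf w]\le4\cdot2^{A\kappa-\mu q/2}.\tag{10}$$

*Combining the bounds.* We have $X^\rho\le X_{\mathcal G^c}^\rho+X_{\mathcal G}^\rho$. Apply Jensen's inequality to the first term. For the second, Hölder's inequality gives
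$$\mathbb E[X_{\mathcal G}^\rho\mid\mathbf w]\le\big(\mathbb E[X_{\mathcal G}\mid\mathbf w]\big)^\rho\,\Pr[X_{\mathcal G}>0\mid\mathbf w]^{1-\rho}.$$
If $\kappa\le\mu q/(4A)$, then (7), (9), (10) and Lemma 3 yield
$$\mathbb EX^\rho\le4\cdot2^{-\ell NE}\big(2^{-\rho c_0q^2/\ell}+4\cdot2^{-(1-\rho)\mu q/4}\big).$$
If $\kappa>\mu q/(4A)$, then Jensen's inequality, (7) and Lemma 3 yield
$$\mathbb EX^\rho\le4\cdot2^{-\ell NE-\mu^2q/(4A)}.$$
Since $0<\rho<1$ and $q\ge q^2/\ell$, the lemma follows. ∎

### F. Summing over the error events

By (6) and Lemma 4, every layer with $2a_i\le\ell$ gives
$$p_t(\ell)\le20(\ell+1)^{4\sqrt\ell+4}\,2^{-\ell NE-c_1a_i^2/(d_i^2\ell)}.\tag{11}$$
Delays below $36N$ are absorbed into $C$, so let $\Delta\ge36N$. The first $t$ frames cover the first $n-\Delta$ symbols. An error among those symbols has $k\le\lceil(n-\Delta)/N\rceil$, and hence $\ell\ge\Delta/N-2\ge16$.

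For each such $\ell$, choose $i\ge1$ with $2a_i\le\ell<4a_i$. Then $i\le\log\ell$, so $a_i/d_i\ge\ell/(16\log^2\ell)$. The resulting gain in (11) dominates the factor $2^{O(\sqrt\ell\log\ell)}$. For constants $c_2>0$ and $C_2$,
$$p_t(\ell)\le C_2\,2^{-\ell NE-c_2\ell/\log^4\ell}.$$
The terms with $\ell>2\Delta/N$ sum to $O(2^{-2\Delta E})$. For the other terms, $\ell/\log^4\ell\ge\Delta/(2N\log^4\Delta)$. Summing the geometric series gives (2).

Now suppose also that $\Delta_0\le\Delta\le2\Delta_0$, so that $\Delta_0\ge18N$. For $\ell\le2\Delta/N$ we use layer 0 in (11). This is allowed, because
$$2a_0\le\Delta_0/(2N)+4\le\Delta_0/N-2\le\ell.$$
Since $a_0/d_0\ge\Delta/(16N)$, the gain in the exponent of (11) is at least $c_1\Delta/(512N)$. Summing as before gives (1). No constant depends on $\Delta_0$, and Theorem 2 is proved. ∎

## VI. An unbounded gain for binary sources

This section proves Theorem 3. When the two sources disagree in a frame, the tags will lower the cost of decoding that frame at once and recover the difference over the next $K$ frames. This imitates a queue and divides the variance of the cost by a factor of order $K$. Symbols defined here are local to this section and Appendix B, and $O(\cdot)$ hides only universal constants.

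### A. Tags that spread the cost of a disagreement

Put
$$d=\lceil\log(1/p)\rceil,\quad\lambda=\log\frac{1-p}p,\quad K=\lfloor(dp)^{-1/2}\rfloor,\quad G=8dK,\quad m=2^{2d}.$$
For $p\le1/400$,
$$d/2\le\lambda\le d,\qquad KGp\le8,\qquad K\ge(8h(p))^{-1/2}.\tag{12}$$
For $a=1,\dots,K$, let $\lambda_a=\lambda(K+1-a)/K$ and $m_a=\lceil m2^{-\lambda_a}\rceil$.

Consider a sequence of frames $\mathbf w_k$ of $G$ symbols each, with iid dummy frames for $k\le0$ as before. Let $\alpha_k$ and $\beta_k$ be the parities of $\mathbf x_k$ and $\mathbf y_k$. Let $n_k$ be the number of disagreements in frame $k$. Its parity is $\theta_k=\alpha_k\oplus\beta_k$.

Divide each frame into $K$ cells of $8d$ symbols. In cell $a$ of frame $k$, read the bits of $x$ as three integers $A_0,A_1,A_2$ of $2d$, $2d$ and $4d$ bits. Read the corresponding bits of $y$ as $B_0,B_1,B_2$. The tags of the cell are
$$U_{k,a}=A_{\alpha_{k-a}},\qquad V_{k,a}=\big(B_{1-\beta_{k-a}}+(B_2\bmod m_a)\big)\bmod m.$$
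Each encoder can compute its own tags, which occupy $G/4$ bits per frame. The two tags use the same word exactly when $\theta_{k-a}=1$.

**Lemma 5.** *Condition on all frames before $k$. The $K$ tag pairs of frame $k$ are independent. If $\theta_{k-a}=0$, the pair in cell $a$ is uniform on $m^2$ values. If $\theta_{k-a}=1$, its self-information is $4d-\lambda_a-e_{k,a}$, where $e_{k,a}$ has conditional second moment $O(pd^3)$.*

The proof is in Appendix B. Put $e_{k,a}=0$ when $\theta_{k-a}=0$. The self-information of all the tags $(\mathbf U_k,\mathbf V_k)$ of frame $k$, given the earlier frames, is then
$$I_k=4dK-\sum_{a=1}^K(\theta_{k-a}\lambda_a+e_{k,a}).$$
The decoder will recover a frame together with the tags of the next frame. The cost of this step is
$$S_k=-\log\Pr[\mathbf w_k,\mathbf U_{k+1},\mathbf V_{k+1}\mid(\mathbf w_j)_{j<k},\mathbf U_k,\mathbf V_k].$$

**Lemma 6.** *The law of $S_k$ does not depend on $k$, and $\mathbb ES_k=G(1+h(p))$. For a universal constant $C_1$,*
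$$\operatorname{Var}S_k\le\sigma^2:=C_1\lambda^2Gp/K.$$

*Proof:* The chain rule gives $S_k=-\log P(\mathbf w_k)-I_k+I_{k+1}$. Stationarity gives the first two claims. Now $-\log P(\mathbf w_k)$ is a constant plus $\lambda n_k$, and the numbers $\lambda_a$ decrease from $\lambda$ to $\lambda/K$ in steps of $\lambda/K$. Hence
$$S_k=\text{const}+\lambda(n_k-\theta_k)+\frac\lambda K\sum_{a=1}^K\theta_{k-a}+\sum_ae_{k,a}-\sum_ae_{k+1,a}.$$
It suffices to show that each of the four random terms has variance $O(\lambda^2Gp/K)$.

For the first term, $(n_k-\theta_k)^2\le2n_k(n_k-1)$. The mean of the right side is at most $2(Gp)^2\le16Gp/K$, by (12).

For the second, the $\theta_j$ are independent bits of mean at most $Gp$. The variance is thus at most $\lambda^2Gp/K$.

For the third, the number $M=\sum_a\theta_{k-a}$ of possibly nonzero summands is determined by the earlier frames. It is binomial with mean at most 8, so $\mathbb EM^2\le72$. The Cauchy–Schwarz inequality and Lemma 5 give
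$$\mathbb E\Big(\sum_ae_{k,a}\Big)^2\le\mathbb E\Big[M\sum_ae_{k,a}^2\Big]=O(pd^3).$$
Moreover $pd^3=d^2Gp/(8K)\le\lambda^2Gp/(2K)$. The fourth term has the same law as the third, up to sign. ∎

### B. The encoders

Let $N=G\max\{1,\lfloor\Delta_0/(3G)\rfloor\}$, and cut time into *blocks* of $N$ symbols. Each block holds $N/G$ frames. The $i$th frames of successive blocks form one copy of the process above, so there are $N/G$ independent copies. From now on $\mathbf w_k,\mathbf U_k,\mathbf V_k$ refer to a whole block. In particular $\mathbf U_k$ has $N/4$ bits.

During block 2, encoder $x$ sends $\mathbf U_1$ uncoded, which fits because $N/4\le NR_x-1$. During block $k+2$, for $k\ge1$, it uses all its bits for a hash of
$$(\mathbf x_1,\dots,\mathbf x_k,\mathbf U_{k+1}).$$
Encoder $y$ does the same. At time $n$ the decoder has the hashes with indices up to $t=\lfloor n/N\rfloor-2$.

Put $\delta=R-1-h(p)$. Since both rates are at least $1/3$, both are below 1 when $\delta$ is small. By (4), the pair is then sum-limited. Write $E=E_{sp}(R)$.

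### C. A fast decoder

Suppose that the true blocks before $k$ and the true tags $\mathbf U_k,\mathbf V_k$ are given. List the values of $(\mathbf w_k,\mathbf U_{k+1},\mathbf V_{k+1})$ that have conditional probability at least $2^{-N(R-\delta/2)}$ and at most $N/200$ disagreements in block $k$. The fast decoder outputs the listed value that matches both hashes of index $k$, if there is exactly one. It can fail in four ways.

1. *The true value is too improbable.* Its self-information is a sum of $N/G$ independent copies of $S_k$, and must exceed its mean by $N\delta/2$. The variable $S_k$ takes finitely many values, so $\ln\mathbb Ee^{z(S_k-\mathbb ES_k)}\le z^2\sigma^2$ for small $z$. For small $\delta$, the Chernoff bound with $z=G\delta/(4\sigma^2)$ bounds the probability by $2^{-NF}$, where
$$F=\frac{G\delta^2}{16\sigma^2}=\frac{K\delta^2}{16C_1\lambda^2p}.$$
2. *The true block has more than $N/200$ disagreements.* Since $p\le1/400$, this has probability at most $2^{-c_3N}$ for a universal $c_3>0$.
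3. *A listed value that is wrong for both encoders matches.* The list has at most $2^{N(R-\delta/2)}$ entries, and each such entry matches with probability at most $4\cdot2^{-NR}$. The total is at most $4\cdot2^{-N\delta/2}$.
4. *A listed value that is wrong for only one encoder matches.* For each encoder there are at most $2^{Nh(1/200)+N/4}\le2^{3N/10}$ such values. Each matches with probability at most $2\cdot2^{-N/3}$. The total is at most $4\cdot2^{-N/30}$.

For $\delta_0$ small enough, depending on $p$, we have $F\le\min\{c_3,\delta/2,1/30\}$. The failure probability is then at most $10\cdot2^{-NF}$.

### D. Preventing error propagation

A *slow decoder* finds a most probable sequence of $t+1$ blocks consistent with the hashes of indices $1,\dots,t$. We bound the probability that it is first wrong in block $k=t-\ell+1\le t$.

Group the competitors by the first blocks in which their $x$ and $y$ components are wrong, merging all values above $t$. There are at most $2(\ell+1)$ groups. From the first wrong block of a component onward, all hashes of that component have arguments different from the true ones.

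Apply the moment bound of Section V-D to each group, counting only these hashes. By Lemma 1, a block in $[k,t]$ contributes $2^{-NE}$ once both components have diverged. Before that it contributes $2^{-NE_{x|y}(\rho)}$ or $2^{-NE_{y|x}(\rho)}$, which is smaller. Block $t+1$ contributes at most $Z^{N(1+\rho)}\le4^N$, and rounding costs a factor of 4. The probability is therefore at most
$$8(\ell+1)\,4^N2^{-\ell NE}.\tag{13}$$

Fix an integer $L$ with $LE/2\ge F+2$. If $t\ge L$, the final decoder takes blocks $1,\dots,t-L$ and the tags of block $t-L+1$ from the slow estimate. It then runs the fast decoder successively for $k=t-L+1,\dots,t$. If $t<L$, it starts the fast decoder at $k=1$ from the uncoded tags.

An error in the first $t$ blocks requires one of two events. Either the slow decoder errs with $\ell\ge L$, or the fast decoder, given correct inputs, fails at one of at most $L$ indices. For $\ell\ge L$ we have $4^N2^{-\ell NE}\le2^{-NF}2^{-\ell E/2}$. The error probability is thus at most
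$$\Big(10L+8\sum_{\ell\ge1}(\ell+1)2^{-\ell E/2}\Big)2^{-NF}.$$

If $\Delta_0\ge3G$, then $\Delta_0/3-G\le N\le\Delta_0/3$, and the first $t$ blocks cover the first $n-\Delta_0$ symbols. Smaller values of $\Delta_0$ are absorbed into the constant. Hence $P_e(n,\Delta_0)\le C2^{-\Delta_0F/3}$, with $C$ independent of $n$ and $\Delta_0$.

It remains to compare $F$ with $E$. Here $E$ is the binary divergence $D(p'\|p)$, where $p'<1/2$ solves $h(p')=h(p)+\delta$. A Taylor expansion gives
$$E=(1+o(1))\frac{\delta^2\log e}{2p(1-p)\lambda^2}\qquad(\delta\to0).$$
So $E\le\delta^2/(p\lambda^2)$ for small $\delta$, and $F/3\ge KE/(48C_1)$. By (12), this proves (3) with $c_*=1/(48\sqrt8\,C_1)$.

Finally, for $\Delta\ge(L+3)N$ the first $n-\Delta$ symbols come from the slow decoder. Summing (13) over $\ell\ge\Delta/N-3$ gives every exponent below $E=E_{bin}$. This proves Theorem 3. ∎

## VII. Future Directions

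### A. One code for all delays

In Section V each scale of delay has its own layer, and the densities of the layers sum to one. This is the source of the logarithmic loss in (2). Our results do not decide whether a single code can exceed $E_{sp}(R)$ by a constant at all delays.

### B. Upper bounds

Letting the encoders cooperate gives the focusing bound of [3], which for a fixed DSBS is linear in $\delta$. The exponent in Theorem 3 is quadratic in $\delta$. We have not determined the true order, or whether the factor $h(p)^{-1/2}$ is the best possible.

### C. Universality and other rates

Our tags depend on $P$, whereas [2] also attains $E_{bin}$ without knowing the source. We have no universal counterpart of Theorem 2. The proof also uses $\rho<1$ and the strict inequalities of Definition 2, so it gives no improvement at rate pairs that are not sum-limited.

## Appendix

### A. Proof of Lemma 2

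If $P$ were a product law, then $E=E_{x|y}(\rho)+E_{y|x}(\rho)>2E$, which is impossible. So $P$ is not a product law, and neither is $Q$. Also $Q\ne P$, since $H(Q)>H(P)$.

*Correlated, nearly fair bits.* Choose $(x^\circ,y^\circ)$ with $Q(x^\circ,y^\circ)\ne Q(x^\circ)Q(y^\circ)$. For words of length $L$, let $\phi$ indicate that $x^\circ$ occurs more than $LQ(x^\circ)$ times. Define $\psi$ in the same way for $y^\circ$. By the central limit theorem, the law of $(\phi,\psi)$ under $Q^L$ converges to the law of the signs of two centered jointly Gaussian variables with nonzero correlation. The limit has uniform marginals and entropy $2-J$ for some $J\in(0,1]$.

*A trigger.* Choose $(x^*,y^*)$ with $Q(x^*,y^*)>P(x^*,y^*)$. Put $\pi_P=P(x^*,y^*)^r$ and $\pi_Q=Q(x^*,y^*)^r$, with $r$ so large that $16\pi_P<\rho J\pi_Q$. Let $M=\lceil3/(J\pi_Q)\rceil$. Then $3\le M\le4/(J\pi_Q)$, so
$$4M\pi_P<\rho,\qquad MJ\pi_Q\ge3.\tag{14}$$

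*The maps.* Take $L\ge r$, $m=3LM$ and $b=M-1$. Split the old and the new symbols into $M$ cells, each consisting of three words of length $L$, numbered 0, 1 and 2. Each cell yields one bit of each tag.

- The bit of $f$ is $\phi$ of new word 0 if the corresponding old cell begins with $r$ copies of $x^*$. Otherwise it is $\phi$ of new word 1.
- The bit of $g$ is $\psi$ of new word 0 if the corresponding old cell begins with $r$ copies of $y^*$. Otherwise it is $\psi$ of new word 2.

Given $\mathbf w'$, the cells are independent. The two bits of a cell are independent unless both use word 0. That happens with probability $\pi_P$ when $\mathbf w'\sim P^m$, and with probability $\pi_Q$ when $\mathbf w'\sim Q^m$, independently across cells.

Let $L\to\infty$ with $r$ and $M$ fixed. The sums in (a) do not depend on $\mathbf w'$, and they converge to $2^{-\rho M}<2^{-\rho b}$. By (14), the limit of the expression in (b) is at most
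$$(4^{-\rho}+\pi_P)^M\le4^{-\rho M}(1+4\pi_P)^M\le4^{-\rho M}e^\rho<4^{-\rho b}.$$
The expression in (c) converges to $M(2-J\pi_Q)\le2M-3<2b$. All three inequalities are strict, so a large $L$ and a small $\mu>0$ satisfy the lemma. ∎

### B. Proof of Lemma 5

Different cells use disjoint symbols, which gives independence. If $\theta_{k-a}=0$, the tags are built from different words. They are then independent and uniform.

Let $\theta_{k-a}=1$, and let $A,B$ be the two versions of the selected word. Then $U=A$ and $V=B+\omega\pmod m$, where $\omega=B_2\bmod m_a$ is independent of $(A,B)$. Each value of $\omega$ has probability within $2^{-4d}$ of $1/m_a$, and hence between $(1-p)/m_a$ and $(1+p)/m_a$. Given $A$, we have $B=A$ with probability at least $1-2dp$.

Let $r(v|u)$ be the conditional law of $V$ given $U$. Since $U$ is uniform, the variable in the lemma is $e_{k,a}=\log(m\,r(V|U))-\lambda_a$. Because $m_a\le m$, we always have $r(v|u)\le(1+p)/m_a$. On the event $B=A$ we also have $r(V|U)\ge(1-2dp)(1-p)/m_a$. The definition of $m_a$ gives
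$$2^{\lambda_a}/(1+p)\le m/m_a\le2^{\lambda_a}.$$
Thus $e_{k,a}\le1$ always, and $|e_{k,a}|=O(dp)$ when $B=A$.

We split the second moment into three parts. The event $B=A$ contributes $O(d^2p^2)$. The event $\{B\ne A,\ e_{k,a}\ge-2d\}$ contributes at most $2dp\,(2d)^2$. For the rest, $\lambda_a\le d$ gives, for every $j\ge0$,
$$\Pr[e_{k,a}<-d-j]\le\Pr[r(V|U)<2^{-j}/m]\le2^{-j}.$$
The event $e_{k,a}<-2d$ therefore contributes at most $\sum_{j\ge d}(d+j+1)^22^{-j}=O(d^2p)$. The total is $O(pd^3)$. ∎
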